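# Sharp Gain Conditions for Almost Global Attitude Tracking with the Four-DOF Lagrangian Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four-DOF Lagrangian attitude controller of Espíndola and Tang is the Slotine–Li law on $\mathbb R^4$, with symmetric positive definite gains $K_s$ and $\Lambda$. Only the part of its output tangent to the unit sphere reaches the spacecraft. This paper determines which gains survive this projection, for known inertia, exact measurements, and references of bounded but arbitrarily large angular velocity. If $K_s$ is not scalar, some periodic reference makes exact tracking unstable. For $K_s=kI_4$, let $\lambda_1\le\dots\le\lambda_4$ be the eigenvalues of $\Lambda$. All set points are reached almost globally if and only if the *minimum* of $\lambda_2,\lambda_3,\lambda_4$ is at most $2\lambda_1$. For an inertia $M$ with $k>(\lambda_4-2\lambda_1)\lambda_{\max}(M)$, all references are tracked almost globally if and only if their *mean* is at most $2\lambda_1$. All references are tracked almost globally by all bodies if and only if their *maximum* is at most $2\lambda_1$. Between the last two thresholds, the sliding variable decays exponentially and the sliding motion converges almost globally, yet an open set of solutions can fail to converge.

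## 1. Introduction

A classical tracking controller for robot manipulators is the law of Slotine and Li [2]. On a Euclidean configuration space it is globally exponentially stable for all positive definite gains. Espíndola and Tang [1] wrote the attitude dynamics as a Lagrangian system in the four components of the unit quaternion, and applied this law to the error $q-q_d\in\mathbb R^4$.

The law produces a generalized torque with four components, while the spacecraft accepts three. The implementation in [1] discards the component normal to the sphere, but the stability proof keeps it. The global stability stated there therefore does not carry over to the implemented loop, as the obstruction of Bhat and Bernstein [3] already implies. The best possible property is almost global tracking.

This paper asks which gains of the Euclidean design still give almost global tracking after the projection. The answer consists of three sharp eigenvalue conditions, depending on whether the reference and the body may vary.

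### 1.1 Related works

Lopez and Slotine [5] warned against treating quaternions as vectors and proposed an intrinsic sliding variable. Espíndola and Tang [4] later proved almost global stability for another intrinsic design, using the controller of [1] as a simulation benchmark. These works study different controllers and do not analyse the projected loop of [1].

General results on almost global stability of cascades [6,7] concern time-invariant systems with isolated equilibria. They are close to the set-point case below, as is the study of nonglobal minima of quadratic functions on spheres [8]. They do not cover moving references, for which the error dynamics here is time-varying and is not a cascade.

Several ideas are borrowed. Volume expansion as a certificate of almost global convergence is due to Rantzer [9]. The projected feedforward term is the bicycle equation, whose Möbius structure and relation to rolling are known [10,11]. Stabilization by rotations under a trace condition goes back at least to [12]. Exchanging growth rates between directions that lack a dominated splitting is a standard idea in the theory of Lyapunov exponents [13]. Here the exchange must be produced by the reference alone, in a nonlinear system.

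### 1.2 Contributions

1. For every body and every $\Lambda$, a nonscalar $K_s$ is destabilized by a periodic reference (Theorem 1).
2. For scalar $K_s$, necessary and sufficient conditions on $\Lambda$ are found for set points (Theorem 2), for all references under an explicit lower bound on the damping (Theorem 3), and for all references and bodies (Theorem 4). The boundary cases are included.
3. Exponential decay of a sliding variable, together with almost global convergence on the sliding manifold, is shown not to imply almost global tracking (Remark 2).
4. The hysteresis switching of [1] is shown not to restore global tracking (Corollary 1).

### 1.3 Organization

Section 2 recalls the model and the controller. Section 3 derives the implemented closed loop. Section 4 proves the gain conditions, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendices.

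### 1.4 Notations

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\hat a=a/|a|$. The standard basis of $\mathbb R^3$ is $i_1,i_2,i_3$, and $S(a)b=a\times b$. The cofactor matrix satisfies $Aa\times Ab=(\operatorname{cof}A)(a\times b)$. Euler's number is written $\mathrm e$.

## 2. Rotational Dynamics and the Four-DOF Controller

The attitude $q\in\mathcal S^3$ and angular velocity $\omega$ obey
$$\dot q=\tfrac12J(q)\omega,\qquad M\dot\omega=S(M\omega)\omega+\tau,\qquad J(q)=\begin{bmatrix}-q_v^T\\ q_0I_3+S(q_v)\end{bmatrix},$$
with $M=M^T>0$. On the sphere, $J^TJ=I_3$ and $JJ^T=P(q):=I_4-qq^T$. The Lagrangian form in [1] is $D\ddot q+C\dot q=\frac12J\tau$, where
$$D=JMJ^T+m_0qq^T,\qquad C=-JS(M\omega)J^T+JMJ^T(\dot q)+m_0q\dot q^T$$
and $m_0>0$ is arbitrary.

Write $p=q_d$ for the reference and $u=\omega_d/2$, so that $\dot p=J(p)u$. The constant sign used in [1] is regarded as part of $p$, and all initial states are allowed. With
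$$e=q-p,\qquad \dot q_r=\dot p-\Lambda e,\qquad s=\dot q-\dot q_r,$$
the controller is
$$\bar\tau=D\ddot q_r+C\dot q_r-K_ss,\qquad \tau=2J^T(q)\bar\tau. \tag{1}$$
The gains are symmetric positive definite. The eigenvalues of $\Lambda$ are $\lambda_1\le\dots\le\lambda_4$, and $v_1$ is a unit eigenvector for $\lambda_1$.

## 3. Derivation of the Projected Closed Loop

The generalized torque applied by (1) is $P(q)\bar\tau$. Define
$$y=M^{1/2}J^T(q)s,\qquad N=\frac{2M^{3/2}}{\sqrt{\det M}},\qquad \bar N=2N+\operatorname{cof}N .$$
The variable $y$ is the sliding variable, and $(q,y)$ are global coordinates at each time.

**Lemma 1 (Projected closed loop).** *Under (1),*
$$\dot q=P(q)(\dot p-\Lambda e)+J(q)M^{-1/2}y,\qquad \dot y=S\big(NJ^T(q)\dot q\big)y-M^{-1/2}J^T(q)K_ss. \tag{2}$$
*If $K_s=kI_4$, the last term is $-kM^{-1}y$, so $|y|$ decreases at least at the exponential rate $k/\lambda_{\max}(M)$.*

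*Proof.* See Appendix A. □

Let $\varepsilon_0=p^Tq$ and $\varepsilon_v=J^T(p)q$. Stereographic projection from the moving reference gives the coordinate
$$x=\frac{\varepsilon_v}{1-\varepsilon_0}\in\mathbb R^3,\qquad |e|^2=\frac4{1+|x|^2}.$$
Exact tracking is $x=\infty$, and $|x|=1$ is an attitude error of $180^\circ$.

**Lemma 2 (Stereographic form).** *Let $F=J(p)$ and $r=\hat e^T\Lambda\hat e$. Then*
$$\dot x=u-u\times x+f(x,p)+B(x,p)y,\qquad f=2rx-F^T\Lambda(Fx-p), \tag{3}$$
*where $B$ is smooth and $B(0,p)=-\frac12M^{-1/2}$. With derivatives taken in $x$,*
$$\tfrac12(Df+Df^T)\ge(2\lambda_1-\lambda_4)I_3,\qquad \operatorname{div}f=6r+q^T\Lambda q-\operatorname{tr}\Lambda. \tag{4}$$
*The minimum of $\operatorname{div}f$ over all $(x,p)$ with $|e|=\varrho\in(0,2]$ is*
$$\Delta(\varrho)=\tfrac52(\lambda_1+\lambda_2)-\tfrac12\sqrt{25+6\varrho^2}\,(\lambda_2-\lambda_1)-\lambda_3-\lambda_4 .$$
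*In particular, $\Delta(2)=6\lambda_1-\lambda_2-\lambda_3-\lambda_4$.*

*Proof.* See Appendix A. □

For $p\equiv v_1$ and $K_s=kI_4$, the point $(x,y)=(0,0)$ is an equilibrium, with linearization
$$\dot x=A_0x-\tfrac12M^{-1/2}y,\qquad \dot y=-kM^{-1}y. \tag{5}$$
Here $A_0=2\lambda_1I_3-F^T\Lambda F$ is symmetric, with eigenvalues $2\lambda_1-\lambda_j$, $j=2,3,4$.

The references that defeat the controller will be built from rests and fast loops. A *loop* at $p_0$ is a smooth curve $[0,1]\to\mathcal S^3$ equal to $p_0$ near both ends. If it is run in time $T_0$, then after rescaling time, the terms not containing $u$ are multiplied by $T_0$. As $T_0\to0$, the end map converges in $C^2$ on compact sets to the *ideal map*, obtained by deleting those terms. For $K_s=kI_4$ the ideal system is
$$\dot p=J(p)u,\qquad \dot x=u-u\times x,\qquad \dot y=\theta_u(x)\times y,\qquad \theta_u=N(\varepsilon_0u-\varepsilon_v\times u). \tag{6}$$

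Let $G$ be the connected group of matrices $\begin{bmatrix}R_1&0\\L&R_2\end{bmatrix}$ with $R_1,R_2\in SO(3)$ and $L\in\mathbb R^{3\times3}$.

**Lemma 3 (Generation of $G$).** *If $H\in\mathbb R^{3\times3}$ is not a real multiple of $\bar N+\operatorname{cof}\bar N$, the matrices*
$$\mathcal M_a=\begin{bmatrix}S(a)&0\\HS(a)&-S(\bar Na)\end{bmatrix},\qquad a\in\mathbb R^3,$$
*generate the Lie algebra of $G$.*

*Proof.* See Appendix B. □

The Chow–Rashevskii theorem [14] is used as follows. If the fields of a driftless system and their iterated brackets span the tangent space at a point, the set reachable from that point contains a neighbourhood of it. If they span everywhere on a connected manifold, any two points can be joined. Paths can be made smooth by stopping at their corners. This has the following consequence.

**(R)** Suppose the spanning condition holds at $(b_0,I)$ for a driftless system $\dot b=X_u(b)$, $\dot g=\mathcal A_u(b)g$, with $g\in G$. Then every element of $G$ is the transition matrix of a trajectory from $b_0$ to $b_0$. Indeed, these matrices form an open subgroup of the connected group $G$.

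**Lemma 4 (Fast loops).** *Let $K_s=kI_4$ and $p_0\in\mathcal S^3$.*

*(a) Let $O\subset\mathbb R^3$ be open and connected, $x_0,x_1\in O$, and $R_1\in SO(3)$. Some loop at $p_0$ has ideal map $x\mapsto x_1+R_1(x-x_0)$, and the ideal path of $x_0$ stays in $O$.*

*(b) Let $M$ be a multiple of $\operatorname{diag}(\mu^{-2},\mu^{-2},1)$ with $\mu>0$ sufficiently small. For every $x_0$ and every $(R_1,R_2,L)$, some loop at $p_0$ has ideal map*
$$(x,y)\mapsto\big(R_1(x-x_0),\,R(x)y\big),\qquad R(x_0)=R_2,\quad DR(x_0)\xi=S(L\xi)R_2 .$$

*Proof.* See Appendix C. □

## 4. Gain Conditions for Attitude Tracking

### 4.1 Control Objectives

A reference is *admissible* if it is $C^2$ and $\omega_d$ is bounded. It is *tracked almost globally* if $(e,y)=(0,0)$ is locally exponentially stable and attracts Lebesgue almost every initial state. Convergence of $(e,y)$ implies $\omega-\omega_d\to0$.

### 4.2 The Damping Gain

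**Theorem 1 (The damping gain must be scalar).** *Suppose $K_s$ is not a multiple of $I_4$. For every $M$ and $\Lambda$, there is a smooth periodic reference for which exact tracking is unstable.*

*Proof.* Put $\gamma(p)=J^T(p)K_sp$. Use
$$s=J(q)M^{-1/2}y+(q^Ts)q,\qquad q^Ts=-u^T\varepsilon_v+q^T\Lambda e,$$
together with (A.1). The linearization of (2) at exact tracking, in the variables $(\varepsilon_v,y)$, then has matrix $\mathcal A_u(p)+\mathcal A_*(p)$, where
$$\mathcal A_u=\begin{bmatrix}-S(u)&0\\M^{-1/2}\gamma(p)u^T&S(Nu)\end{bmatrix}.$$
The matrix $\mathcal A_*$ does not depend on $u$, and its upper right block is $M^{-1/2}$.

Let $\kappa_1\le\dots\le\kappa_4$ be the eigenvalues of $K_s$, and let $p_0$ be a unit eigenvector for $\kappa_2$. Then $\gamma(p_0)=0$, and the derivative of $\gamma$ along $J(p_0)u$ is $H_0u$, where
$$H_0=J^T(p_0)(K_s-\kappa_2I_4)J(p_0).$$
Its eigenvalues are $\kappa_1-\kappa_2\le0\le\kappa_3-\kappa_2\le\kappa_4-\kappa_2$. Hence $H_0$ is neither zero nor definite.

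Consider the fields $X_u=(J(p)u,\mathcal A_ug)$ on $\mathcal S^3\times G$, and let $a=u\times v$. The field $[X_u,X_v]-2X_a$ has no $p$-component. At $p_0$ its matrix is
$$X_u\mathcal A_v-X_v\mathcal A_u-[\mathcal A_u,\mathcal A_v]-2\mathcal A_a=\mathcal M_a,\qquad\text{with } H=-M^{-1/2}H_0,$$
because $vu^T-uv^T=S(a)$. The matrix $M^{1/2}(\bar N+\operatorname{cof}\bar N)$ is positive definite, so $H_0$ is not a multiple of it. By Lemma 3 and (R), every element of $G$ is the ideal transition matrix of a loop at $p_0$.

Let $\Phi$ be the transition matrix of a short rest at $p_0$. Its upper right block $\Phi_{12}$ is nonzero. Choose a loop with $R_1=R_2=I_3$ and $L=n\Phi_{12}^T$. The loop followed by the rest has ideal monodromy of trace
$$\operatorname{tr}\Phi+n\operatorname{tr}(\Phi_{12}\Phi_{12}^T).$$
This exceeds $6$ for large $n$, and the true trace does too when the loop is fast enough. The periodic repetition therefore has a Floquet multiplier outside the unit circle. □

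From now on, $K_s=kI_4$ unless stated otherwise.

### 4.3 Constant References

**Theorem 2 (The minimum condition).** *For any $M$ and $k>0$, all constant references are tracked almost globally if and only if $\lambda_2\le2\lambda_1$.*

*Proof.* For any reference with $|u|\le\bar u$, (2) and the identities $e^Tq=|e|^2/2$ and $q^T\dot p=e^T\dot p$ give
$$\tfrac{d}{dt}|e|\le-\lambda_1|e|+\tfrac12(\bar u+\lambda_4)|e|^2+|M^{-1/2}y|. \tag{7}$$
Thus exact tracking is always locally exponentially stable.

If $\lambda_2>2\lambda_1$, then (5) is Hurwitz, and this stable equilibrium persists for $p$ near $v_1$. For such $p\ne v_1$ one has $f(0,p)\ne0$, so the equilibrium is at a physically wrong attitude.

Now let $\lambda_2\le2\lambda_1$. With $U=\frac12e^T\Lambda e$ on the sphere, $\dot q=-\nabla U+JM^{-1/2}y$. For large $\kappa$, the analytic function $V=U+\kappa|y|^2$ satisfies
$$\dot V\le-c\,|\nabla V|\,|(\dot q,\dot y)|,\qquad \dot V\le-c\,|\nabla V|^2$$
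on each bounded set, for some $c>0$. By the Łojasiewicz inequality, every solution has finite length and converges to one equilibrium; see [15].

At an equilibrium with $q\ne p$, the vector $\Lambda e$ is parallel to $q$, so $\Lambda e=2rq$. The linearization on $y=0$ is $2rI-P\Lambda P$ on $q^\perp$. By interlacing, it has an eigenvalue at least $2r-\lambda_2\ge0$. The equilibria with a positive eigenvalue attract only a null set, by the centre-stable manifold theorem and a countable covering.

The only remaining case is $\lambda_2=2\lambda_1$ and $r=\lambda_1$, which forces $q=-p=\pm v_1$. There,
$$\dot x=A_0x+2(r-\lambda_1)x+O(|y|),$$
with $A_0\le0$ singular and $r\ge\lambda_1$. The component $x_c$ in $\ker A_0$ satisfies $\frac d{dt}|x_c|\ge-c|y|$. If $x\to0$, then $|x_c(t)|\le c\int_t^\infty|y|$, and the other components also decay exponentially. Such a solution lies on the stable manifold, which has positive codimension. □

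### 4.4 Moving References for a Given Body

**Theorem 3 (The mean condition).**

*(a) Every admissible reference is tracked almost globally if*
$$\lambda_2+\lambda_3+\lambda_4\le6\lambda_1 \tag{8}$$
*and*
$$k>(\lambda_4-2\lambda_1)\lambda_{\max}(M). \tag{9}$$

*(b) Suppose $\Delta(\varrho)<0$ for some $\varrho\in(0,2)$, and let $\delta>0$. There is a smooth periodic reference such that, for all $k$ and $M$, the closed loop has an exponentially stable periodic solution with $\big||e(t)|-\varrho\big|<\delta$ for all $t$.*

*Consequently, (8) is necessary for almost global tracking of all admissible references, and under (9) it is also sufficient.*

*Proof of (a).* By (7), there is $R$ such that every nonconvergent solution eventually stays in $|x|\le R$. It also eventually satisfies $|y|\le\epsilon$, for any fixed $\epsilon>0$. Finite-time flow maps are diffeomorphisms. By Fubini's theorem, it therefore suffices to show that
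$$\Sigma=\{x_0:\ \text{the solution from }(x_0,y_0)\text{ at time }t_0\text{ has }|x(t)|\le R\text{ for all }t\ge t_0\}$$
is null for each integer $t_0$ and each $|y_0|\le\epsilon$. Shift $t_0$ to zero. The constants below do not depend on $t_0$.

Put $\ell=\max(0,\lambda_4-2\lambda_1)$, $k_0=k/\lambda_{\max}(M)$, and $2\nu=k_0-\ell>0$. For two solutions starting in $\Sigma\times\{y_0\}$, let $a=|x-x'|$ and $b=|y-y'|$. With $\epsilon_t=\epsilon\,\mathrm e^{-k_0t}$, equations (2)–(4) give
$$\dot a\ge-(\ell+c\epsilon_t)a-cb,\qquad \dot b\le-(k_0-c\epsilon_t)b+c\epsilon_ta .$$
Hence $\zeta=b/a$ starts at zero and satisfies
$$\dot\zeta\le-(2\nu-2c\epsilon-c\zeta)\zeta+c\epsilon\,\mathrm e^{-2\nu t}.$$
For small $\epsilon$ this yields $\zeta\le(c\epsilon/\nu)\mathrm e^{-\nu t}$. Thus $a$ never vanishes, and $x_0\mapsto x(t)$ is injective on $\Sigma$.

The same inequalities hold for the variational equation. So $X=\partial x(t)/\partial x_0$ satisfies
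$$\dot X=\big(-S(u)+Df+O(\mathrm e^{-\nu t})\big)X .$$
Let $\Sigma_t$ be the image of $\Sigma$ at time $t$, and set
$$w(t)=\int_\Sigma\exp\Big(\int_0^t\operatorname{div}f\,dt'\Big)dx_0 .$$
Liouville's formula and injectivity give a constant $c_1$ such that
$$c_1^{-1}w\le\operatorname{vol}\Sigma_t\le c_1w,\qquad \dot w\ge c_1^{-1}\int_{\Sigma_t}\operatorname{div}f\,dx .$$
Here $\operatorname{div}f\ge\chi(q):=\Delta(2)+q^T\Lambda q-\lambda_1\ge0$, by (4) and (8).

The function $\chi$ vanishes at most on a proper great subsphere. The charts $x\mapsto q$ on $|x|\le R$ are bi-Lipschitz uniformly in $p$. So the integral of $\chi$ over subsets of this ball of any given positive volume has a uniform positive lower bound.

Suppose $\operatorname{vol}\Sigma>0$. Since $w$ is nondecreasing, $\operatorname{vol}\Sigma_t$ is bounded below, and so $\dot w$ is bounded below by a positive constant. Then $\operatorname{vol}\Sigma_t\to\infty$, which is impossible inside a ball.

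*Proof of (b).* Work on the invariant manifold $y=0$. Choose $(x_0,p_0)$ with $|e|=\varrho$ such that $A=Df(x_0,p_0)$ has negative trace. Let $O$ be the shell $\big||e|-\varrho\big|<\delta$, with $\delta$ small. Let $g_1=I_3,g_2,\dots,g_{24}$ be the rotations of a cube, and put $g_{25}=I_3$. Averaging over this group gives
$$\sum_{j=1}^{24}g_j^TAg_j=8(\operatorname{tr}A)I_3 .$$

For $j=1,\dots,24$, rest at $p_0$ for a short time $T$. Then use Lemma 4(a) to return the image of $x_0$ to $x_0$ within $O$, with rotation $g_{j+1}g_j^T$. The resulting ideal map fixes $x_0$, with derivative
$$I_3+8T(\operatorname{tr}A)I_3+O(T^2).$$
This has norm less than one for small $T$. With sufficiently fast loops, the true period map has a nearby contracting fixed point whose orbit stays in $O$.

The dynamics on $y=0$ does not involve $k$ or $M$. The full monodromy is block triangular, and its $y$-block is a contraction by Lemma 1. Finally, if (8) fails, then $\Delta(\varrho)<0$ for $\varrho$ near $2$. □

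**Remark 1 (The sliding motion).** For $y_0=0$, the proof of (a) has $b\equiv0$ and does not need (9). Thus (8) is exactly the condition for the motion on $y=0$ to converge almost globally for all admissible references. In Rantzer's terms, the density is $|q-q_d|^{-6}$.

### 4.5 Moving References for All Bodies

Condition (9) cannot be dropped from Theorem 3(a).

**Theorem 4 (The maximum condition).** *Controller (1) tracks every admissible reference almost globally, for every inertia matrix, if and only if $K_s$ is scalar and $\lambda_4\le2\lambda_1$.*

*Moreover, let $K_s=kI_4$ and $\lambda_2<2\lambda_1<\lambda_4$. Then there are an axisymmetric inertia matrix satisfying the triangle inequalities, a smooth reference with all derivatives bounded, and a nonempty open set of initial states whose attitude error equals $180^\circ$ at arbitrarily late times.*

*Proof.* If $\lambda_4\le2\lambda_1$, then (8) and (9) hold for all $k$ and $M$. Theorem 1 excludes nonscalar $K_s$. If $\lambda_4>2\lambda_1$ and $\lambda_2\ge2\lambda_1$, then (8) fails. It remains to prove the last assertion.

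For a slender body, one component of $y$ decays rapidly while the other two barely decay. The reference will keep $y$ in the slow directions along one solution, and move each of six variational vectors into the fast direction in turn.

*Step 1: the body.* Choose $T>0$ with $T\|A_0\|\le10^{-3}$, and set
$$d=T\min(2\lambda_1-\lambda_2,\ \lambda_4-2\lambda_1),\qquad \vartheta=10^{-4}d,\qquad \beta=10^{-3}.$$
The matrix $A=\mathrm e^{A_0T}$ has unit eigenvectors $n_+$ and $n_-$ with eigenvalues at least $\mathrm e^d$ and at most $\mathrm e^{-d}$, respectively. Take
$$M=\frac{kT}{\log(4/3)}\operatorname{diag}(\mu^{-2},\mu^{-2},1).$$
By (5), a rest of length $T$ at $v_1$ has derivative $\begin{bmatrix}A&B_T\\0&E\end{bmatrix}$ at the origin, where
$$E=\operatorname{diag}(E_1,E_1,\tfrac34),\qquad E_1=(\tfrac34)^{\mu^2},\qquad B_T=-\tfrac12\int_0^T\mathrm e^{A_0(T-t)}\mathrm e^{-ktM^{-1}}dt\;M^{-1/2}.$$
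The integrand is within $\frac12$ of $I_3$, so $B_T$ is invertible. Its third column does not depend on $\mu$, and its other columns tend to zero with $\mu$.

Rescale $y$ by a constant so that $|B_Ti_3|=\beta$. Fix $\mu$ so small that Lemma 4(b) applies, $E_1>\mathrm e^{-\vartheta/2}$, and $\|B_T|_{i_3^\perp}\|<\vartheta\beta/2$.

Call nonzero vectors $y,\eta$ *transverse* if $|\hat y^T\hat\eta|\le\alpha$. For such a pair and $j\in\{2,3\}$, there is $R_2\in SO(3)$ with
$$ER_2y\perp ER_2\eta,\qquad (R_2\hat y,R_2\hat\eta)=(i_1,i_j)+o(1)\quad\text{as }\alpha\to0. \tag{10}$$
Indeed, the orthogonality condition reads
$$(E_1^2-\tfrac9{16})(R_2\hat y)_3(R_2\hat\eta)_3=E_1^2\,\hat y^T\hat\eta .$$
The product of third components takes both signs under arbitrarily small rotations of $(i_1,i_j)$, so the intermediate value theorem applies.

The remaining constants are chosen in this order: $\alpha$ small, $\delta\ll\alpha$, then $c$, then $\Gamma$ large, then $\epsilon$ small.

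*Step 2: a finite list of manoeuvres.* A *step* is a fast loop at $v_1$ followed by a rest of length $T$. Write $(x^+,y^+)$ for the image of $(x,y)$, and $(\xi^+,\eta^+)$ for the image of a variational vector $(\xi,\eta)$.

There are finitely many steps and a constant $c\ge1$ with the following property. For all $|x|\le\frac14$, $|y|\le\epsilon$ and $R_1,R_2\in SO(3)$, one of them gives $|x^+|\le\frac14$ and
$$\begin{aligned}|y^+-ER_2y|&\le\delta|y|,\\ |\xi^+-AR_1\xi-B_TR_2\eta|&\le\delta(|\xi|+|\eta|),\\ |\eta^+-ER_2\eta|&\le\delta|\eta|+c|y||\xi|.\end{aligned}\tag{11}$$
To see this, apply Lemma 4(b) to one triple $(x,R_1,R_2)$ and run the loop fast. The same step works for nearby triples and small $y$. Since $y=0$ is invariant, $\partial y^+/\partial x=O(|y|)$. Compactness gives a finite list.

Likewise, there are finitely many fast loops without a rest, called *kicks*, such that for all $|x|\le\frac14$, $|y|\le\epsilon$ and $\|L\|\le\Gamma$, one of them gives $|x^+|\le\frac14$ and
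$$\begin{aligned}|y^+-y|&\le\delta|y|,\\ |\xi^+-\xi|&\le\delta(|\xi|+|\eta|),\\ |\eta^+-\eta-(L\xi)\times y|&\le\delta|\eta|+|y||\xi|.\end{aligned}\tag{12}$$
The last estimate uses the $C^2$ convergence to the ideal map.

Begin every loop with a long great-circle arc followed by its reverse. This does not change the ideal map. For constant $u$, (6) gives $\frac d{dt}u^Tx=|u|^2$. So each manoeuvre can be made to carry all states with $|x|\le\frac12$, $|y|\le2\epsilon$ across $|x|=1$.

For small $\epsilon$, every manoeuvre used has derivative of norm at most $\mathrm e^{0.004}$, because $\|A\|\le\mathrm e^{0.001}$ and $\|B_T\|\le2\beta$. Below, $R_2\hat y$ is always close to $i_1$, so
$$\mathrm e^{-\vartheta}|y|\le|y^+|\le|y|. \tag{13}$$

*Step 3: contracting one vector.* Let $m$ be a large integer. Suppose $|x|\le\frac14$ and $\mathrm e^{-105\vartheta m}\le|y|\le\epsilon$. The claim is that any given nonzero $(\xi,\eta)$ can be contracted by the factor $2\mathrm e^{-0.24m}$ in exactly $m$ manoeuvres.

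By (13), $|y|\ge\mathrm e^{-106\vartheta m}$ throughout. Put $\rho=|\xi|/|\eta|$ and consider the condition
$$c|y||\xi|\le\delta|\eta|. \tag{14}$$
Under (14), $\rho\le\mathrm e^{106\vartheta m}$ and $|\eta^+-ER_2\eta|\le2\delta|\eta|$. A step chosen according to (10) then preserves transversality.

(i) *Expand $\xi$ while (14) holds.* Choose $R_2\hat y=i_1$ and $R_1\xi=\pm|\xi|n_+$, with the sign that makes $(AR_1\xi)^TB_TR_2\eta\ge0$. Then
$$|\xi^+|\ge\mathrm e^{-\vartheta}\max\big(\mathrm e^d|\xi|,\ |\eta|/\|B_T^{-1}\|\big),\qquad |\eta^+|\le\mathrm e^\vartheta|\eta| .$$
After one step, $\rho$ is bounded below independently of $m$. It then grows by a factor of at least $\mathrm e^{d/2}$ per step. So (14) fails after at most $212\vartheta m/d+O(1)$ steps.

(ii) *Kick once.* Now $|\eta|<(c/\delta)|y||\xi|$. Choose $\|L\|=\Gamma$ with $L\xi\perp y$ and $|L\xi|=\Gamma|\xi|$. By (12),
$$|\eta^+-(L\xi)\times y|\le(2c/\delta+1)|y||\xi|,\qquad |\xi^+|\le2|\xi| .$$
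For $\Gamma$ large, the new pair $y,\eta$ is transverse and (14) holds again.

(iii) *Contract $\xi$ while $\rho>\frac32\beta$.* Use (10) with $j=2$, and take $R_1\xi=|\xi|n_-$. Then
$$|\eta^+|\ge\mathrm e^{-\vartheta}|\eta|,\qquad |\xi^+|\le(\mathrm e^{-d}+\delta)|\xi|+\vartheta\beta|\eta| .$$
Hence $\rho^+\le\mathrm e^{-d/2}\rho$, and (14) persists. This phase also takes at most $212\vartheta m/d+O(1)$ steps.

(iv) *Contract both components for the remaining time.* Use (10) with $j=3$. Choose $R_1$ so that $AR_1\xi$ points opposite to $B_TR_2\eta$. If $\rho\le\frac32\beta$, the first of these vectors has length at most $1.51\beta|\eta|$. The second has length between $0.99\beta|\eta|$ and $1.01\beta|\eta|$. Therefore
$$|\xi^+|\le1.02\beta|\eta|,\qquad 0.74|\eta|\le|\eta^+|\le0.76|\eta| .$$
So $\rho\le\frac32\beta$ persists, and (14) holds because $\epsilon$ is small.

Since $424\vartheta/d<0.05$, phases (i)–(iii) take at most $m/10$ manoeuvres for large $m$. The total factor is at most $2\mathrm e^{0.004m}(0.76)^{0.9m}\le2\mathrm e^{-0.24m}$, as claimed.

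*Step 4: contracting a neighbourhood.* A *round* starts from a state with $|x|\le\frac14$ and $\mathrm e^{-100\vartheta m}\le|y|\le\epsilon$. It consists of six blocks of $m$ manoeuvres. In block $j$, apply Step 3 to the current image of the $j$th basis vector of $\mathbb R^6$. The other five blocks expand that vector by at most $\mathrm e^{0.02m}$. So the derivative of the round has norm at most
$$2\sqrt6\,\mathrm e^{-0.22m}\le\mathrm e^{-0.2m}.$$
By (13), the next round can start with $m'=\lceil1.06m\rceil$.

Start from $x=0$ and $|y|=\mathrm e^{-100\vartheta m}$, with $m$ large, and continue indefinitely. This defines one nominal solution and one reference, which is a fixed function of time. The reference is a concatenation of manoeuvres from a finite list, so all its derivatives are bounded.

The manoeuvre maps have a common second-derivative bound $c_2$ on a fixed neighbourhood of the states used. Consider another solution within $\mathrm e^{-m}$ of the nominal one at the start of a round. By induction, its distance grows by a factor of at most $\mathrm e^{0.005}$ per manoeuvre, and so stays below $\mathrm e^{-0.97m}$. Summing the Taylor remainders bounds its distance at the end of the round by
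$$\mathrm e^{-1.2m}+6mc_2\,\mathrm e^{0.024m}\mathrm e^{-1.94m}\le\mathrm e^{-m'}.$$
Thus a whole ball of initial states follows the nominal solution forever. Each of these solutions crosses $|x|=1$ in every manoeuvre. □

**Remark 2 (Failure of the reduction to the sliding manifold).** Suppose (8) holds and $\lambda_4>2\lambda_1$, so that $\lambda_2<2\lambda_1$. Then $y$ decays globally and exponentially, and the motion on $y=0$ converges almost globally for every admissible reference. Theorem 4 shows that the full loop can still fail on an open set. The cause is the gyroscopic term in (2), which leaves $|y|$ unchanged but makes the direction of $y$ depend on the attitude.

### 4.6 Hybrid State-feedback Controller

The hybrid controller of [1] reverses the sign of the reference when $|q-p|^2-|q+p|^2$ reaches a positive gap. Started with positive sign, it coincides with (1) as long as $|e|<\sqrt2$.

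**Corollary 1 (Switching does not restore global tracking).** *For every positive gap and every $M$:*

1. *If $K_s$ is not scalar, some periodic reference makes exact tracking unstable.*
2. *If $K_s$ is scalar and $\Delta(\sqrt2)<0$, some periodic reference produces an exponentially stable periodic solution with nonzero attitude error and no switching.*
3. *If $K_s$ is scalar, $\Lambda=\lambda I_4$, and $\omega_d$ is constant with $|\omega_d|>2\lambda$, there is a solution with constant nonzero attitude error and no switching.*

*Proof.* The first two statements follow from Theorems 1 and 3(b). In the third, $f=\lambda x$. So $x=-u/\lambda$, $y=0$ is a solution, and $|x|>1$ means $|e|<\sqrt2$. □

## 5. Examples

The table lists consequences of the theorems for $K_s=kI_4$. Each entry states whether almost global tracking holds. No simulation is involved.

| Eigenvalues of $\Lambda$ | All set points | All references, given body | All references, all bodies |
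|---|---|---|---|
| $1,2,2,2$ | yes | yes | yes |
| $1,1,1,3$ | yes | yes if $k>\lambda_{\max}(M)$ | no |
| $1,1,3,3$ | yes | no | no |
| $1,3,3,3$ | no | no | no |

In the third row, $\Delta\equiv-1$. A suitable periodic reference then holds even the hybrid controller in a stable motion near any prescribed error angle strictly between $0^\circ$ and $180^\circ$.

The state-feedback gains simulated in [1], $K_s=I_4$ and $\Lambda=0.1I_4$, satisfy Theorem 4. This explains the convergence observed there under (1).

## 6. Conclusions

The four-DOF Lagrangian controller tracks all admissible references almost globally for all bodies exactly when $K_s$ is scalar and $\Lambda$ has condition number at most two. For a given body satisfying (9), the largest of $\lambda_2,\lambda_3,\lambda_4$ is replaced by their mean. For set points with scalar $K_s$, it is replaced by their minimum.

Some cases remain open. The references in the negative results may be fast, and no threshold under a prescribed speed limit is obtained. An individual body that satisfies (8) but violates (9) is not classified. The adaptive controllers of [1] are not analysed.

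## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* For any curve $z(t)\in\mathbb R^4$,
$$J^T(D\dot z+Cz)=M\tfrac d{dt}(J^Tz)-S(M\omega)J^Tz .$$
Apply this to $z=\dot q$ and $z=\dot q_r$, and subtract. With $\sigma=J^Ts$, (1) gives
$$M\dot\sigma=S(M\omega)\sigma-J^TK_ss .$$
Also $\dot q=P\dot q_r+J\sigma$ and $M^{-1/2}S(M\omega)M^{-1/2}=S(N\omega/2)$. These give (2). The skew-symmetric term does not change $|y|$. □

*Lemma 2.* The motion of $p$ and the term $P(q)\dot p$ together contribute
$$\dot\varepsilon_0=(1-\varepsilon_0)u^T\varepsilon_v,\qquad \dot\varepsilon_v=(1-\varepsilon_0)u-u\times\varepsilon_v-(u^T\varepsilon_v)\varepsilon_v, \tag{A.1}$$
which gives $\dot x=u-u\times x$.

Put $W=(I_4-2\hat e\hat e^T)F=F-ex^T$. The reflection exchanges $p$ and $q$, so $W^TW=I_3$ and $WW^T=P(q)$. For fixed $p$,
$$dx=\frac{W^Tdq}{1-\varepsilon_0},\qquad e=(1-\varepsilon_0)(Fx-p).$$
Substituting the remaining terms of (2) gives (3), with $B=W^TJ(q)M^{-1/2}/(1-\varepsilon_0)$.

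Differentiating $r=(Fx-p)^T\Lambda(Fx-p)/(1+|x|^2)$ gives $\nabla r=F^T\Lambda e-\frac12(e^T\Lambda e)x$. Therefore
$$\tfrac12(Df+Df^T)=2rI_3-F^T\Lambda F+x\nabla r^T+\nabla r\,x^T=2rI_3-W^T\Lambda W,$$
which implies (4).

Finally, $\operatorname{div}f=\operatorname{tr}(\Lambda Z)-\operatorname{tr}\Lambda$, where $Z=6\hat e\hat e^T+qq^T$. Since $\hat e^Tq=\varrho/2$, the eigenvalues of $Z$ are $0$, $0$ and
$$z_\pm=\tfrac12\big(7\pm\sqrt{25+6\varrho^2}\big).$$
Every orthogonal conjugate of $Z$ occurs as $(p,q)$ varies. The minimum of $\operatorname{tr}(\Lambda Z)$ is thus $z_+\lambda_1+z_-\lambda_2$. □

## Appendix B. Proof of Lemma 3

Let $\mathfrak h$ be the generated algebra. The diagonal blocks of $[\mathcal M_a,\mathcal M_b]-\mathcal M_{a\times b}$ are $0$ and $S\big((\bar N+\operatorname{cof}\bar N)(a\times b)\big)$. Since $\bar N>0$, the algebra $\mathfrak h$ projects onto $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$.

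The kernel of this projection is a space of matrices $L$ invariant under left and right multiplication by skew-symmetric matrices. These generate $\mathbb R^{3\times3}$ as an associative algebra. So the kernel is a two-sided ideal, and is either zero or all of $\mathbb R^{3\times3}$.

Suppose it is zero. Then $\mathfrak h$ is semisimple. By complete reducibility, the invariant subspace $0\oplus\mathbb R^3$ has an invariant complement, which is the graph of a matrix $Z$. Thus
$$HS(a)-S(\bar Na)Z=ZS(a)\qquad\text{for all }a .$$
Applying this to $a$ gives $\bar Na\times Za=0$. Every nonzero vector is then an eigenvector of $\bar N^{-1}Z$, so $Z=t\bar N$. Since $S(\bar Na)\bar N=(\operatorname{cof}\bar N)S(a)$, it follows that $H=t(\bar N+\operatorname{cof}\bar N)$, a contradiction. □

## Appendix C. Proof of Lemma 4

Let $X_u$ be the fields of (6), with the convention $[X,Y]=DY\,X-DX\,Y$. For $a=u\times v$, put $Y_a=[X_u,X_v]-2X_a$.

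*(a)* The ideal flow acts on $x$ by rigid motions. The field $Y_a$ has $p$-component zero and $x$-component $a\times x$. The field $Y_{a\times w}-[Y_a,X_w]$ has $p$-component zero and constant $x$-component $a\times w$. So the brackets give all infinitesimal rigid motions with $p$ fixed. After adjoining the rotation part $R_1$ to the state, the spanning condition holds everywhere on $\mathcal S^3\times O\times SO(3)$. The Chow–Rashevskii theorem gives (a).

*(b)* The ideal flow acts on $y$ by a rotation $R(x)$. Write its variation in the direction $\xi$ as $S(\psi)R$. Then
$$\dot\xi=-u\times\xi,\qquad \dot\psi=\theta_u\times\psi+D\theta_u\,\xi .$$
The transition matrix of this system lies in $G$, and its blocks are the data $(R_1,R_2,L)$ of the lemma. This lift of the fields is the prolongation to first derivatives, so it commutes with brackets.

The $y$-component of $Y_a$ is $\Theta_a(x)\times y$, where
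$$\Theta_a=X_u\theta_v-X_v\theta_u-\theta_u\times\theta_v-2\theta_a .$$
From $\theta_u=N(-u-2x\times u+2|x|^2u)+O(|x|^3)$ one obtains, up to $O(|x|^2)$,
$$\begin{aligned}X_u\theta_v-X_v\theta_u&=N(-4a+6a\times x),\\ \theta_u\times\theta_v&=(\operatorname{cof}N)(a-2a\times x),\\ -2\theta_a&=N(2a-4a\times x).\end{aligned}$$
Hence
$$\Theta_a=-\bar Na+H(a\times x)+O(|x|^2),\qquad H=2(N+\operatorname{cof}N).$$
The lift of $Y_a$ is therefore tangent to the fibre over $(p_0,0)$, where it equals $g\mapsto\mathcal M_ag$.

For the given inertia, $N=2\operatorname{diag}(\mu^{-1},\mu^{-1},\mu^2)$. As $\mu\to0$, the ratio of the first to the third diagonal entry tends to zero for $H$, and to infinity for $\bar N+\operatorname{cof}\bar N$. Lemma 3 thus gives all fibre directions for small $\mu$, and part (a) gives all base directions.

By (R), every element of $G$ is realized by a loop that fixes $x=0$. To start from $x_0$, first move $x_0$ to $0$ by part (a), and then compose with the loop that produces the required element of $G$. □
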